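# Solution selection and dimension-free convergence of Bregman Itoh–Abe methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman Itoh–Abe method of Benning, Riis and Schönlieb is a cyclic coordinate discretisation of the inverse scale space flow. It was observed to find sparse solutions of linear systems much faster than successive over-relaxation (SOR). We determine which solution it finds and how fast. For every time step, every strongly convex Bregman function and every solvable linear equation in Hilbert space, the iterates converge in norm. The limit solves a variational inequality with a skew-symmetric term, and the discrepancy principle yields a regularisation method with error estimates. For sparse recovery from Gaussian measurements, we prove global convergence rates that are independent of the dimension, in all sparsity regimes and down to the Donoho–Tanner threshold. With restarts, relative accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ passes over the $m\times n$ matrix. The sparse Kaczmarz and linearised Bregman methods with their standard step sizes need at least of order $n/m$ passes.

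**Keywords.** Bregman iteration, discrete gradient methods, coordinate descent, iterative regularisation, compressed sensing, phase transition

**AMS subject classifications.** 65F10, 65J20, 65K10, 90C25, 94A12

## 1 Introduction

This paper concerns the least squares problem
$$\min_x V(x),\qquad V(x)=\tfrac12\|Bx-f\|^2, \tag{1.1}$$
where the linear operator $B$ may have a large kernel or an unbounded inverse. Prior knowledge about the solution is encoded in a strongly convex function $J$. The main example is
$$J(x)=\tfrac12\|x\|^2+\gamma\|x\|_1. \tag{1.2}$$

Benning, Riis and Schönlieb [5] applied the Itoh–Abe discrete gradient $\overline\nabla V$ to the inverse scale space (ISS) flow $\dot p=-\nabla V(x)$, $p\in\partial J(x)$. This gives the *Bregman Itoh–Abe method*
$$p^{k+1}=p^k-\tau\,\overline\nabla V(x^k,x^{k+1}),\qquad p^{k+1}\in\partial J(x^{k+1}). \tag{1.3}$$
One iteration is a Gauss–Seidel sweep through the coordinates, and it decreases $V$ for every $\tau>0$. The theory in [5] concerns stationarity of accumulation points. The experiments there show that the choice (1.2), called sparse SOR, is far faster than SOR when the solution is sparse. Convergence rates and a comparison with the sparse Kaczmarz method were left open.

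Stationarity cannot explain these experiments, since it does not distinguish sparse solutions from others. The usual theory of Bregman methods does not apply either. It rests on two facts: $p^k-p^0$ lies in the range of $B^*$, and the Bregman distance to a solution decreases. Coordinate sweeps destroy both.

Our analysis starts from a conservation law. Let $K$ be the skew-symmetric part of the lower triangle of $B^*B$. Then $p^k+\tau Kx^k$ is constant modulo the range of $B^*$. This identifies the limit of the method, and it gives an energy identity in data space that replaces monotonicity of the Bregman distance. For sparse problems, the identity confines every error $x^k-z$ to a cone on which $B$ is well conditioned, where $z$ is the sparse solution. This is the source of the speed-up.

### 1.1 Related literature

For quadratic $J$, the scheme (1.3) is SOR, as shown by Miyatake et al. [20]. The convergence of SOR for singular matrices goes back to Keller [15]. For ill-posed problems, Rabanser et al. [23] proved that cyclic block coordinate descent is a regularisation method when $B$ has a tensor product form and the penalty is quadratic. They state the general case as an open problem. Error estimates for Bregman methods that update all coordinates at once are given in [7, 14]. Randomised column-action methods for sparse solutions are studied in [3, 18]. An inclusion with a skew term similar to ours was used by Alwadani et al. [1] to describe cycles of projections.

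Linear convergence is known for the linearised Bregman method (Lai and Yin [16]) and for the randomised sparse Kaczmarz method (Schöpfer and Lorenz [25]; see also [17]). Those rates involve the smallest nonzero singular value over all column submatrices and are not dimension-free. Osher et al. [21] obtain fast recovery by the ISS flow and linearised Bregman iterations under an irrepresentable condition, which is stronger than recovery by basis pursuit.

For Gaussian matrices, basis pursuit succeeds once the number of rows $m$ exceeds the Donoho–Tanner threshold $m_*$ [2, 10]. Hard thresholding [6] and homotopy methods [27] have dimension-free rates under restricted isometry-type conditions, which need a larger multiple of $m_*$. Approximate message passing [9] reaches the threshold in the limit of proportional dimensions. Restarted first-order methods [24] converge linearly up to the threshold, with bounds that depend on $\|B\|$.

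The closest result is due to Oymak et al. [22], for projected gradient descent given the $\ell^1$-norm of the unknown. Their rate is dimension-free above a fixed multiple of $m_*$, but near the threshold their contraction factor is $1-O(m/n)$. The rates below have no such loss. We know of no earlier bound of this kind for a Bregman method or a cyclic coordinate method.

### 1.2 Structure and contributions

Section 2 collects standard tools and Section 3 describes the scheme. In Section 4 we prove norm convergence, identify the limit (Theorem 4.4), and establish the regularisation property (Theorem 4.6). For a fixed order and fixed step sizes, this answers the question of [23], with arbitrary strongly convex block penalties. Section 5 treats sparse SOR, and contains our main result, the dimension-free rates at the phase transition (Theorem 5.6). Section 6 gives lower bounds for SOR, sparse Kaczmarz and linearised Bregman iterations. Section 7 concludes, and the random matrix estimates are in the appendix.

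### 1.3 Notation

All Hilbert spaces are real, with norm $\|\cdot\|$. The function $\chi_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere. For $x\in\mathbb R^n$, the vector $x_\Omega$ agrees with $x$ on the index set $\Omega$ and vanishes elsewhere. We set $\operatorname{sgn}0=0$ and write $S(t,\gamma)=\operatorname{sgn}(t)(|t|-\gamma)_+$ for shrinkage. Both act entrywise on vectors.

## 2 Preliminaries for convex analysis and Gaussian matrices

### 2.1 Convex analysis

A proper, lower semicontinuous function $J$ is *$\mu$-convex* if $J-\frac\mu2\|\cdot\|^2$ is convex. For $p\in\partial J(x)$, its Bregman distance then satisfies
$$D_J^p(x,y):=J(y)-J(x)-\langle p,y-x\rangle\ge\tfrac\mu2\|y-x\|^2 .$$

The following facts can be found in [4]. They follow, respectively, from surjectivity of maximal strongly monotone operators, Fenchel–Rockafellar duality, and the subdifferential sum rule.

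**Proposition 2.1 (Standard facts).** *Let $B:X\to Y$ be a bounded linear operator between Hilbert spaces.*

(i) *If $J$ is $\mu$-convex with $\mu>0$, and $T$ is bounded and linear with $\langle Tx,x\rangle\ge0$ for all $x$, then $q\in\partial J(x)+Tx$ has exactly one solution for each $q\in X$.*

(ii) *If $F$ is convex, lower semicontinuous, bounded below and finite at $0$, then for $\delta>0$*
$$\inf_{\|Bh\|\le\delta}F(h)=\max_{w\in Y}\Big\{\inf_{h}\big(F(h)-\langle w,Bh\rangle\big)-\delta\|w\|\Big\}.$$

(iii) *If $F$ is convex and continuous, $F(0)=0$, $t\geq0$, and $F(h)\ge-t\|Bh\|$ for all $h$, then there is $w$ with $\|w\|\le t$ and $F(h)\ge\langle w,Bh\rangle$ for all $h$.*

### 2.2 Gaussian matrices

For $1\le s\le n$ and a standard normal variable $g$, put
$$m_*(s,n)=\min_{t\ge0}\big\{s(1+t^2)+(n-s)\,\mathbb E(|g|-t)_+^2\big\}. \tag{2.1}$$
This is the standard formula for the Donoho–Tanner threshold for a fixed $s$-sparse vector [2]. It behaves like $2s\log(n/s)$ as $s/n\to0$.

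**Theorem 2.2 (Gordon [12]; see [8, Section 3]).** *Let $\Gamma\in\mathbb R^{m\times n}$ and $g\in\mathbb R^n$ have independent standard normal entries. Let $E$ be a nonempty closed subset of the unit sphere, and let $t>0$. With probability at least $1-e^{-t^2/2}$,*
$$\min_{h\in E}\|\Gamma h\|\ge\sqrt m-1-\mathbb E\max_{h\in E}\langle g,h\rangle-t .$$

## 3 The Bregman Itoh–Abe method for linear systems

### 3.1 The scheme

**Assumption 3.1.** The spaces $X=X_1\times\dots\times X_n$ and $Y$ are Hilbert spaces, and $Bx=\sum_iB_ix_i$ is bounded and linear. The function $J$ is $\mu$-convex with $\mu>0$, and $p^0\in\partial J(x^0)$.

Let $A=B^*B$. Define the block lower triangular operator $M$ by $M_{ij}=B_i^*B_j$ for $i>j$ and $M_{ii}=\frac12B_i^*B_i$. Then
$$M+M^*=A,\qquad M=\tfrac12A+K,\qquad K^*=-K .$$
We set
$$\overline\nabla V(x,y)=\nabla V(x)+M(y-x)=\nabla V\big(\tfrac{x+y}2\big)+K(y-x). \tag{3.1}$$
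For scalar blocks this is the Itoh–Abe discrete gradient, because a difference quotient of a quadratic equals its derivative at the midpoint. The last expression shows that $\langle\overline\nabla V(x,y),y-x\rangle=V(y)-V(x)$.

If $J(x)=\sum_ij_i(x_i)$, then (1.3) is solved one block at a time. Separability is not needed in Section 4.

### 3.2 Time steps and equivalent methods

Replacing $(B,f)$ by $(\sqrt\tau B,\sqrt\tau f)$ reduces (1.3) to
$$p^{k+1}=p^k-\overline\nabla V(x^k,x^{k+1}),\qquad p^{k+1}\in\partial J(x^{k+1}). \tag{3.2}$$
We never assume that $\|B\|$ is small, so we work with (3.2) unless $\tau$ is mentioned. Blockwise time steps $\tau_i$ are covered by replacing $j_i$ with $j_i/\tau_i$.

The explicit cyclic method is also covered. It reads
$$p_i^{k+1}=p_i^k-\tau_iB_i^*\Big(\sum_{j<i}B_jx_j^{k+1}+\sum_{j\ge i}B_jx_j^k-f\Big),\qquad p_i^{k+1}\in\partial j_i(x_i^{k+1}).$$
The substitution $\tilde p_i=p_i/\tau_i-\frac12B_i^*B_ix_i$ turns it into (3.2) with $\tilde j_i=j_i/\tau_i-\frac14\|B_i\cdot\|^2$. These functions are strongly convex when $\tau_i\|B_i\|^2<2\mu$. For $j_i=\frac12\|\cdot\|^2$, this is the block coordinate descent method of [23] with constant steps.

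## 4 Theoretical results

Assumption 3.1 holds throughout this section.

### 4.1 Well-posedness and preliminary results

By Proposition 2.1(i) with $T=M$, each update in (3.2) exists and is unique. Fix a reference point $z\in\operatorname{dom}J$ and write
$$h^k=x^k-z,\qquad e^k=Bh^k,\qquad d^k=x^k-x^{k-1},\qquad u^k=\tfrac12e^0+\sum_{j=1}^ke^j,$$
$$D_k=D_J^{p^k}(x^k,z),\qquad a_k=\langle Bz-f,e^k\rangle,\qquad \Delta_k=V(x^k)-V(z)=\tfrac12\|e^k\|^2+a_k .$$
We also need the tilted Bregman function
$$G_z(x)=J(x)-J(z)+\langle K(z-x^0)-p^0,\;x-z\rangle .$$

**Lemma 4.1 (Dissipation and conservation).** *For $k\ge1$,*
$$\Delta_{k-1}-\Delta_k\ge\mu\|d^k\|^2, \tag{4.1}$$
$$D_k-D_{k-1}\le-\|e^k\|^2-a_k+\langle d^k,Mh^k\rangle-\tfrac\mu2\|d^k\|^2. \tag{4.2}$$
*For $k\ge0$,*
$$p^k+Kx^k=p^0+Kx^0-B^*\big(u^k-\tfrac12e^k+k(Bz-f)\big), \tag{4.3}$$
$$D_k+G_z(x^k)+ka_k=-\langle u^k-\tfrac12e^k,\,e^k\rangle. \tag{4.4}$$
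*For $0\le l\le k$ and every $w\in Y$,*
$$\tfrac12\|u^k+w\|^2+\sum_{j=l+1}^k\big(D_j+G_z(x^j)-\langle w,e^j\rangle+ja_j\big)=\tfrac12\|u^l+w\|^2. \tag{4.5}$$

*Proof.* We have $\Delta_{k-1}-\Delta_k=\langle p^k-p^{k-1},d^k\rangle$, which gives (4.1), as in [5]. By the definition of the Bregman distance,
$$D_k-D_{k-1}=\langle p^k-p^{k-1},h^k\rangle-D_J^{p^{k-1}}(x^{k-1},x^k). \tag{4.6}$$
Since $p^k-p^{k-1}=-\nabla V(x^k)+M^*d^k$ and $\langle\nabla V(x^k),h^k\rangle=\|e^k\|^2+a_k$, we obtain (4.2).

The last expression in (3.1) gives
$$p^j-p^{j-1}+Kd^j=-B^*\big(\tfrac12(e^{j-1}+e^j)+Bz-f\big),$$
and summation yields (4.3). Now pair (4.3) with $h^k$. We have $\langle p^k,h^k\rangle=D_k+J(x^k)-J(z)$, and $\langle Kx^k,h^k\rangle=\langle Kz,h^k\rangle$ by skew-symmetry. This proves (4.4). Finally,
$$\tfrac12\|u^j+w\|^2-\tfrac12\|u^{j-1}+w\|^2=\langle u^j-\tfrac12e^j+w,\,e^j\rangle,$$
so (4.5) follows by summing (4.4). ∎

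Identity (4.5) controls sums along the trajectory. The next lemma turns such control into a bound on the last iterate. Its weights are of the kind used in potential function proofs for gradient descent [26]. Put
$$\kappa=1+\|M\|^2/\mu^2 .$$

**Lemma 4.2 (Last iterate).** *For $k\ge1$,*
$$k(k-1)\Delta_k+kD_k\le\sum_{j=1}^k\big(\kappa D_j+(j-1)a_j\big).$$

*Proof.* Denote the left-hand side by $E_k$, with $E_0=0$, and put $i=k-1$. By (4.1) and (4.2),
$$\begin{aligned}E_k-E_{k-1}&=2i\Delta_k+i(i-1)(\Delta_k-\Delta_{k-1})+D_k+i(D_k-D_{k-1})\\&\le D_k+ia_k+i\|M\|\|d^k\|\|h^k\|-\mu i(i-\tfrac12)\|d^k\|^2 .\end{aligned}$$
For integers $i\ge0$ we have $i(i-\frac12)\ge i^2/2$. The last two terms therefore sum to at most $\|M\|^2\|h^k\|^2/(2\mu)\le(\kappa-1)D_k$. Summing over $k$ completes the proof. ∎

Let $\mathcal Z$ be the set of minimisers of $V$ over $\operatorname{dom}J$.

**Lemma 4.3 (Selected solution).** *Suppose $\mathcal Z\ne\emptyset$. There is exactly one $x^\dagger\in\mathcal Z$ such that*
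$$J(x)-J(x^\dagger)+\langle K(x^\dagger-x^0)-p^0,\;x-x^\dagger\rangle\ge0\qquad\text{for all }x\in\mathcal Z. \tag{4.7}$$
*Moreover, the function*
$$\varphi(t)=\sup\big\{-G_{x^\dagger}(x):\ \|B(x-x^\dagger)\|\le t\big\},\qquad t\ge0,$$
*satisfies $0\le\varphi\le\kappa D_J^{p^0}(x^0,x^\dagger)$, and $\varphi(t)\to0$ as $t\to0$.*

*Proof.* By strict convexity of the squared norm, $Bx$ is constant on $\mathcal Z$. Thus $\mathcal Z=H\cap\operatorname{dom}J$, where $H$ is a translate of $\ker B$. Condition (4.7) says that $p^0+Kx^0\in\partial(J+\chi_H)(x^\dagger)+Kx^\dagger$. This has exactly one solution by Proposition 2.1(i).

Take $z=x^\dagger$. By skew-symmetry,
$$G_z(x)=D_J^{p^0}(x^0,x)+\langle K(z-x^0),x-x^0\rangle-D_0 .$$
Hence $G_z$ is coercive, and $G_z\ge-D_0-\|K(z-x^0)\|^2/(2\mu)\ge-\kappa D_0$. Also $G_z(z)=0$, so $\varphi\ge0$.

If $\varphi(t)\not\to0$, there are $c>0$ and points $y^j$ with $By^j\to Bz$ and $G_z(y^j)\le-c$. These points are bounded. Any weak cluster point $y$ has $By=Bz$ and $G_z(y)\le-c$, which contradicts (4.7). ∎

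### 4.2 Main convergence theorem

**Theorem 4.4 (Convergence and selection).** *Suppose $\mathcal Z\ne\emptyset$. The iterates of (3.2) converge in norm to the solution $x^\dagger$ of (4.7), and*
$$D_J^{p^k}(x^k,x^\dagger)\to0,\qquad V(x^k)-V(x^\dagger)=o(1/k).$$
*Suppose in addition that the source condition*
$$p^0-K(x^\dagger-x^0)+B^*w\in\partial J(x^\dagger) \tag{4.8}$$
*holds for some $w\in Y$. Then for all $k\ge1$,*
$$k(k-1)\big(V(x^k)-V(x^\dagger)\big)+kD_J^{p^k}(x^k,x^\dagger)\le\tfrac\kappa2\big\|w+\tfrac12B(x^0-x^\dagger)\big\|^2 .$$

*Proof.* Take $z=x^\dagger$. Since $z$ minimises $V$ over the convex set $\operatorname{dom}J$, all $a_j$ are nonnegative. Lemma 4.2 and (4.5) with $l=0$ give, for every $w$,
$$k(k-1)\Delta_k+kD_k\le\kappa\Big(\tfrac12\|u^0+w\|^2+\sum_{j=1}^k\big(\langle w,e^j\rangle-G_z(x^j)\big)\Big).$$
Under (4.8) every summand is nonpositive, which proves the second claim.

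In general, take $w=0$ to obtain
$$(k-1)\Delta_k+D_k\le\frac\kappa k\Big(\tfrac18\|e^0\|^2+\sum_{j=1}^k\varphi(\|e^j\|)\Big).$$
As $\varphi$ is bounded, $\frac12\|e^k\|^2\le\Delta_k=O(1/k)$. Hence $\varphi(\|e^j\|)\to0$, and the right-hand side tends to zero. Norm convergence follows from $D_k\ge\frac\mu2\|h^k\|^2$. ∎

**Example 4.5.** The limit need not minimise $J$ among solutions. For $B=[1\ \ 1]$, $f=1$, $J=\frac12\|\cdot\|^2$, $x^0=0$ and time step $\tau$, condition (4.7) gives $x^\dagger=(\frac12+\frac\tau4,\frac12-\frac\tau4)$.

### 4.3 Noisy data

Suppose that $Bx=f$ has a solution in $\operatorname{dom}J$, and define $x^\dagger$ and $\varphi$ from these exact data. We run (3.2) with data $f^\delta$, where $\|f^\delta-f\|\le\delta$ and $\delta>0$. For $\eta>1$, let $k_*$ be the first index with $\|Bx^k-f^\delta\|\le\eta\delta$.

**Theorem 4.6 (Regularisation).** *Put $\psi(\delta)=\varphi(\delta)+\delta\|Bx^0-f\|+\delta^2$. There is a constant $C$, depending only on $\kappa$ and $\eta$, such that*
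$$k_*\le C\,\psi(\delta)/\delta^2,\qquad D_J^{p^{k_*}}(x^{k_*},x^\dagger)\le C\,\psi(\delta).$$
*In particular, $x^{k_*}\to x^\dagger$ in norm as $\delta\to0$. Under (4.8), $k_*=O(1/\delta)$ and $\|x^{k_*}-x^\dagger\|=O(\sqrt\delta)$.*

These are the orders known for full gradient Bregman methods [7, 14], with smoothness now measured through the tilted function $G_{x^\dagger}$. The duality step at the start of the proof is standard for variational source conditions [11].

*Proof.* Take $z=x^\dagger$. Proposition 2.1(ii), together with $G_z(z)=0$, gives $w$ such that
$$\delta\|w\|\le\varphi(\delta),\qquad G_z(x)-\langle w,B(x-z)\rangle\ge-\varphi(\delta)\quad\text{for all }x .$$
We apply Lemmas 4.1 and 4.2 with data $f^\delta$, continuing the iteration past $k_*$. The function $G_z$ is unchanged, and $a_j=\langle f-f^\delta,e^j\rangle$. Put $v^j=u^j+w$ and $k_0=\lceil\psi(\delta)/\delta^2\rceil+1$. Then
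$$2\le k_0\le3\psi(\delta)/\delta^2,\qquad\|v^0\|\le k_0\delta,\qquad\varphi(\delta)\le k_0\delta^2 .$$

*Step 1: growth bounds.* Let $k\ge k_0$ and $U=\max_{0\le j\le k}\|v^j\|$. Since $e^j=v^j-v^{j-1}$, summation by parts bounds both $|\sum_{j=1}^ija_j|$ and $|\sum_{j=1}^i(j-1)a_j|$ by $2k\delta U$ for $i\le k$. Thus (4.5) gives
$$\tfrac12\|v^i\|^2+\sum_{j=1}^iD_j\le\tfrac32k^2\delta^2+2k\delta U,\qquad 0\le i\le k .$$
Maximising over $i$ and then using Lemma 4.2, we find
$$U\le5k\delta,\qquad\sum_{j=1}^kD_j\le12k^2\delta^2,\qquad(k-1)\Delta_k+D_k\le22\kappa k\delta^2. \tag{4.9}$$

*Step 2: the stopping index.* Put $\theta=(\eta^2-1)/2$. For $j<k_*$ we have $\|e^j\|^2+a_j\ge\Delta_j>\theta\delta^2$. So for $k_0\le l<k_*$, (4.9) yields $\Delta_l\le44\kappa\delta^2$ and $D_l\le22\kappa l\delta^2$.

Let $k_0\le l<k<k_*$. Sum (4.2) from $l+1$ to $k$ and apply the Cauchy–Schwarz inequality, (4.1) and (4.9). This gives
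$$(k-l)\theta\delta^2\le22\kappa l\delta^2+5k\delta\sqrt{\kappa(\Delta_l-\Delta_k)} .$$
For $k=\Lambda l$ with $\Lambda=\lceil2+44\kappa/\theta\rceil$, it follows that $\Delta_l-\Delta_k\ge\theta^2\delta^2/(100\kappa)$. The total decrease between $k_0$ and any index before $k_*$ is less than $44\kappa\delta^2$. Therefore
$$k_*\le\Lambda^qk_0,\qquad q=\lceil4400\kappa^2/\theta^2\rceil .$$

*Step 3: the error.* At $k=k_*$ we have $\|e^k\|\le(\eta+1)\delta$, and $\|v^k\|\le5\Lambda^qk_0\delta$ by (4.9). By (4.4),
$$D_k\le\varphi(\delta)+\big(\|v^k\|+\tfrac12\|e^k\|+k\delta\big)\|e^k\|\le C\psi(\delta).$$
The remaining claims follow from Lemma 4.3, and from the bound $\varphi(\delta)\le\|w\|\delta$ for any $w$ satisfying (4.8). ∎

## 5 The sparse SOR method

From now on $X=\mathbb R^n$ with scalar blocks, $B\in\mathbb R^{m\times n}$ has columns $b_i$, and $J$ is given by (1.2). We write $p^k=x^k+\gamma r^k$ with $r^k\in\partial\|\cdot\|_1(x^k)$. If $y$ is the current vector within a sweep, the $i$th update of (3.2) is
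$$\zeta=p_i^k+\tfrac12\|b_i\|^2x_i^k-\langle b_i,By-f\rangle,\qquad x_i^{k+1}=\frac{S(\zeta,\gamma)}{1+\frac12\|b_i\|^2},\qquad p_i^{k+1}=\zeta-\tfrac12\|b_i\|^2x_i^{k+1}.$$
A sweep costs $O(mn)$ operations when the residual is stored.

### 5.1 Exact solution of basis pursuit

For large $\gamma$, the skew term only breaks ties between $\ell^1$-minimisers. The proof adapts the exact regularisation argument of [19, 28].

**Proposition 5.1 (Exactness).** *Suppose $Bx=f$ is solvable and $x^0=p^0=0$. There are $\gamma_0$ and a solution $\hat x$ of $\min\{\|x\|_1:Bx=f\}$ such that $x^k\to\hat x$ for every $\gamma\ge\gamma_0$.*

*Proof.* Let $P$ be the polytope of minimisers. Proposition 2.1(i) gives $\hat x\in P$ such that $q=\hat x+K\hat x$ satisfies $\langle q,y-\hat x\rangle\ge0$ for all $y\in P$.

By Hoffman's theorem [13], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Hence $\operatorname{dist}(x,P)\le C_P(\|x\|_1-\|\hat x\|_1)$ whenever $Bx=f$. For such $x$,
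$$G_{\hat x}(x)\ge\gamma(\|x\|_1-\|\hat x\|_1)+\langle q,x-\hat x\rangle\ge(\gamma-C_P\|q\|)(\|x\|_1-\|\hat x\|_1).$$
Thus $\hat x$ solves (4.7) for $\gamma\ge C_P\|q\|$, and Theorem 4.4 applies. ∎

### 5.2 Convergence rates

The constant $\kappa$ grows with $\|B\|$, and so with $n/m$ for Gaussian matrices. We now derive rates that do not involve it.

Let $z$ have support $\Omega$ of size $s\ge1$, and put
$$z_{\min}=\min_{i\in\Omega}|z_i|,\qquad\nu(h)=\|h_{\Omega^c}\|_1/\sqrt s,\qquad\|h\|_\star=\|h\|+\nu(h).$$

**Assumption 5.2.** There are $\alpha\in(0,1)$ and $\beta,L\ge1$ such that for all $g,h\in\mathbb R^n$:

a) $\langle\operatorname{sgn}z,h\rangle+\|h_{\Omega^c}\|_1\ge\sqrt s\,\big(\alpha\|h\|_\star-\beta\|Bh\|\big)$;

b) $|\langle Mg,h\rangle|\le L\|g\|_\star\|h\|_\star$.

Part a) is a sharpness condition in the sense of [24]. It quantifies the statement that $z$ is the unique solution of basis pursuit. Part b) implies the same bound for $K$, and also
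$$\|Bh\|^2=2\langle Mh,h\rangle\le2L\|h\|_\star^2. \tag{5.1}$$

To allow restarts, we initialise from a *centre* $\bar x\in\mathbb R^n$ by solving
$$(\mathrm{Id}+M)(x^0-\bar x)+\gamma r^0=0,\qquad r^0\in\partial\|\cdot\|_1(x^0),\qquad p^0=x^0+\gamma r^0. \tag{5.2}$$
This system is triangular and costs one sweep. For $\bar x=0$ it gives $x^0=p^0=0$.

**Theorem 5.3 (Dimension-free rates).** *Let Assumption 5.2 hold and let $f=Bz$. Put $R=\gamma\sqrt s$ and $\vartheta=\min\{1,z_{\min}/\gamma\}$, and suppose that*
$$\|\bar x-z\|_\star\le\frac{\alpha R}{2(1+L)}. \tag{5.3}$$
*There is a constant $C$, depending only on $\alpha,\beta,L$, such that the iterates started from (5.2) satisfy*
$$\|x^k-z\|_\star\le CR\min\big\{1/k,\ e^{-\vartheta k/C}\big\},\qquad k\ge1 .$$

*Proof.* The symbol $\lesssim$ and the constants $C_i$ depend only on $\alpha,\beta,L$. We use Lemma 4.1 with reference point $z$. Then $\mu=1$, all $a_k$ vanish, and $\|e^k\|$ is nonincreasing. Write $\nu_k=\nu(h^k)$.

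*Step 1: a dual certificate.* Put $g=x^0-\bar x$. Pairing (5.2) with $g$ gives
$$\|g\|^2+\tfrac12\|Bg\|^2\le\gamma(\|\bar x\|_1-\|x^0\|_1)\le R\|g\|+R\,\nu(\bar x-z)\le R\|g\|+R^2 .$$
Hence $\|Bg\|\le2R$, and $\|e^0\|\lesssim R$ by (5.1) and (5.3).

Equation (5.2) also gives $p^0+Kx^0=(\mathrm{Id}+K)\bar x-\frac12Ag$. The directional derivative of $G_z$ at $z$ is therefore
$$F(h)=\gamma\big(\langle\operatorname{sgn}z,h\rangle+\|h_{\Omega^c}\|_1\big)+\langle(\mathrm{Id}+K)(z-\bar x),h\rangle+\tfrac12\langle Bg,Bh\rangle .$$
By convexity, Assumption 5.2 and (5.3),
$$G_z(z+h)\ge F(h)\ge R\big(\tfrac\alpha2\|h\|_\star-(\beta+1)\|Bh\|\big). \tag{5.4}$$
The function $F-R\nu$ is linear, so $F-t\nu$ is convex for $t\le R$. Applying Proposition 2.1(iii) to $F-\frac\alpha2R\nu$, we obtain $w$ with
$$\|w\|\le(\beta+1)R,\qquad G_z(z+h)-\langle w,Bh\rangle\ge\tfrac\alpha2R\,\nu(h)\quad\text{for all }h. \tag{5.5}$$

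*Step 2: confinement to a cone.* By (4.5) and (5.5), we have $\|u^k\|\lesssim R$ for all $k$, and $\sum_{j\ge1}\nu_j\lesssim R$. Inserting the first bound and (5.4) into (4.4) gives $D_k+R\|h^k\|_\star\lesssim R\|e^k\|$. Thus, for all $k\ge0$,
$$\|h^k\|_\star\lesssim\|e^k\|,\qquad D_k\lesssim R\|e^k\|,\qquad\sum_{j\ge0}\nu_j\lesssim R. \tag{5.6}$$
It remains to estimate $\|e^k\|$.

*Step 3: the rate $1/k$.* By (4.2), Assumption 5.2 b) and (5.6),
$$\|e^j\|^2\le D_{j-1}-D_j+C_0\big(\|d^j\|+\nu_j+\nu_{j-1}\big)\|e^j\| .$$
Use $C_0\|d^j\|\|e^j\|\le\frac12\|e^j\|^2+\frac12C_0^2\|d^j\|^2$ and sum over $j>l$. By (4.1), $\sum_{j>l}\|d^j\|^2\le\frac12\|e^l\|^2\lesssim R\|e^l\|$. Together with (5.6) and the monotonicity of $\|e^j\|$, this yields
$$T_l:=\sum_{j\ge l}\|e^j\|^2\le C_1R\|e^l\| .$$
The nonnegative numbers $t_l=T_l/(C_1R)^2$ thus satisfy $t_{l+1}\le t_l-t_l^2$, and so $t_l\le1/(l+1)$. Taking $l=\lfloor k/2\rfloor$ in $(k-l+1)\|e^k\|^2\le T_l$ gives $\|e^k\|\le2C_1R/k$.

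*Step 4: a certificate close to the current iterate.* For $l\ge0$, put
$$\rho_l=\|e^l\|+\gamma\|r^l_\Omega-\operatorname{sgn}z\|\lesssim R,\qquad F_l(h)=F(h)+\langle u^l-\tfrac12e^l,Bh\rangle .$$
By the conservation law (4.3),
$$F_l(h)=\gamma\big(\langle\operatorname{sgn}z-r^l,h\rangle+\|h_{\Omega^c}\|_1\big)-\langle(\mathrm{Id}+K)h^l,h\rangle .$$
We obtain two lower bounds:
$$F_l(h)\ge-C_2\rho_l\|h\|_\star,\qquad F_l(h)\ge R\big(\tfrac\alpha2\|h\|_\star-C_3\|Bh\|\big).$$
The first follows from the last formula, $\|r^l\|_\infty\le1$, Assumption 5.2 b) and (5.6). The second follows from (5.4) and $\|u^l-\frac12e^l\|\lesssim R$.

Average these bounds with weights $1-\theta$ and $\theta$, where $\theta=C_2\rho_l/(C_2\rho_l+\alpha R/4)$. Then
$$F_l(h)\ge\theta R\big(\tfrac\alpha4\|h\|_\star-C_3\|Bh\|\big),\qquad\rho_l\lesssim\theta R\lesssim\rho_l .$$
Proposition 2.1(iii), applied to $F_l-\frac\alpha4\theta R\nu$, gives $w'$ with $\|w'\|\lesssim\rho_l$ and $F_l(h)-\langle w',Bh\rangle\ge\frac\alpha4\theta R\,\nu(h)$.

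Now use (4.5) with $w=w'-u^l+\frac12e^l$. For this choice, $G_z(z+h)-\langle w,Bh\rangle\ge F_l(h)-\langle w',Bh\rangle$ and $\|u^l+w\|\lesssim\rho_l$. Hence
$$\sum_{j>l}(D_j+\rho_l\nu_j)\lesssim\rho_l^2. \tag{5.7}$$

*Step 5: the linear rate.* For $j>l$, (5.6) gives $\nu_j\lesssim\|e^j\|\le\rho_l$. By (5.1),
$$\|e^j\|^2\lesssim\|h^j\|^2+\nu_j^2\lesssim D_j+\rho_l\nu_j .$$
Moreover,
$$D_j=\tfrac12\|h^j\|^2+\gamma\sum_{i\in\Omega}|z_i|\,|r_i^j-\operatorname{sgn}z_i|\ge\tfrac12\gamma z_{\min}\|r^j_\Omega-\operatorname{sgn}z\|^2 .$$
Thus $\vartheta\rho_j^2\lesssim D_j+\rho_l\nu_j$. By (5.7), the tail $Q_l=\sum_{j\ge l}\rho_j^2$ satisfies $Q_l\le C_4\rho_l^2/\vartheta$ with $C_4\ge1$. It follows that $Q_{l+1}\le(1-\vartheta/C_4)Q_l$, and so
$$\tfrac k2\|e^k\|^2\le Q_{\lceil k/2\rceil}\lesssim\vartheta^{-1}R^2e^{-\vartheta k/(2C_4)} .$$
This proves the exponential bound for $k\ge1/\vartheta$. For smaller $k$, it follows from $\|e^k\|\lesssim R$. ∎

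**Remark 5.4.** For $B=\mathrm{Id}$ and $\bar x=0$, we have $x_i^k=0$ as long as $k|z_i|\le\gamma$. Hence neither the order $R/k$ nor the time scale $\gamma/z_{\min}$ can be improved.

The dependence on $z_{\min}$ can be removed by decreasing $\gamma$ geometrically, as in homotopy and restart methods [24, 27]. The *restarted method* has parameters $\gamma$ and $N$, and begins with $\bar x^0=0$. At stage $t=0,1,\dots$, it uses the threshold $2^{-t}\gamma$, initialises by (5.2) with centre $\bar x^t$, and performs $N$ sweeps. The result is $\bar x^{t+1}$.

**Theorem 5.5 (Restarts).** *Let Assumption 5.2 hold. There is $N_0$, depending only on $\alpha,\beta,L$, with the following property. If $N\ge N_0$, $\gamma\sqrt s\ge2(1+L)\|z\|/\alpha$ and $\|f-Bz\|\le\delta$, where $\delta\ge0$, then*
$$\|\bar x^t-z\|_\star\le2^{-t}\gamma\sqrt s\qquad\text{whenever }2^{-t}\gamma\sqrt s\ge N^2\delta .$$

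*Proof.* We show by induction that $\bar x^t$ satisfies (5.3) with $R=2^{-t}\gamma\sqrt s$. This holds for $t=0$. Consider a stage at which (5.3) holds and $R\ge N^2\delta$.

Step 1 of the preceding proof does not involve $f$, so it remains valid. As the residual is nonincreasing, $\|e^k\|\le\|e^j\|+2\delta$ for $j\le k$. In particular $\|e^j\|\lesssim R$, and $j|a_j|\le R\|e^j\|/N$ for $j\le N$. Now (4.5) and (5.5) give
$$\|u^N\|\lesssim R,\qquad\sum_{j=1}^N(D_j+R\nu_j)\lesssim R^2 .$$
Thus $\nu_j\lesssim R$, and $\|e^j\|^2\lesssim D_j+R\nu_j$ by (5.1). It follows that
$$\|e^N\|\le\min_{1\le j\le N}\|e^j\|+2\delta\lesssim R/\sqrt N .$$
Finally, (4.4) and (5.4) give $\|h^N\|_\star\lesssim\|e^N\|$. For $N_0$ large enough, this is (5.3) for the next centre with $R/2$ in place of $R$. ∎

### 5.3 Gaussian measurements

**Theorem 5.6 (Recovery at the phase transition).** *For every $\varepsilon>0$ and every time step $\tau>0$, there are constants $C$ and $N$, depending only on $\varepsilon$ and $\tau$, such that the following holds. Let $z\in\mathbb R^n$ have $s\ge1$ nonzero entries. Let $B\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, where*
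$$m\ge(1+\varepsilon)\,m_*(s,n).$$
*With probability at least $1-Ce^{-m/C}$, the following hold for every $\gamma\ge C\|z\|/\sqrt s$.*

(i) *Sparse SOR with $f=Bz$ and $x^0=p^0=0$ satisfies*
$$\|x^k-z\|\le C\gamma\sqrt s\,\min\Big\{\frac1k,\ \exp\Big(-\frac{k\,z_{\min}}{C\gamma}\Big)\Big\},\qquad k\ge1 .$$

(ii) *For all data with $\|f-Bz\|\le\delta$, the restarted method satisfies $\|\bar x^t-z\|\le2^{-t}\gamma\sqrt s$ whenever the right-hand side is at least $C\delta$.*

*Proof.* By Lemma A.1, the matrix $\sqrt\tau B$ satisfies Assumption 5.2 with the stated probability and with constants depending only on $\varepsilon$ and $\tau$. Apply Theorems 5.3 and 5.5 to $(\sqrt\tau B,\sqrt\tau f)$, noting that $\|z\|_\star=\|z\|$ and $z_{\min}\le\gamma$. ∎

Suppose $\gamma\sqrt s$ is of order $\|z\|$. With exact data, part (ii) gives relative accuracy $\epsilon$ in $O(mn\log(1/\epsilon))$ operations. With noise, it reaches an error of order $\delta$. Overestimating $\gamma$ adds only logarithmically many stages. For signals of bounded dynamic range, part (i) gives the same complexity for exact data without restarts.

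By Proposition 5.1, the unrestarted method with large $\gamma$ cannot recover a vector that is not an $\ell^1$-minimiser. In this sense the threshold $m_*$ is the natural limit of the method.

## 6 Comparison of iterative methods for linear systems

We first show that the $\ell^1$-term is responsible for the fast convergence.

**Proposition 6.1 (Lower bound for SOR).** *Fix $B$. Let $z$ be random with $\mathbb Ezz^T$ a positive multiple of the identity, and let $f=Bz$. The iterates with $\gamma=0$, $x^0=0$ and time step $\tau$ satisfy*
$$\frac{\mathbb E\|x^k-z\|^2}{\mathbb E\|z\|^2}\ge\frac1{4n}\,\#\Big\{\text{eigenvalues of }B^TB\text{ in }\big[0,\tfrac1{2\tau k}\big]\Big\},\qquad k\geq 1.$$

*Proof.* The iterate is linear in the data, say $x^k=W_kf$. By (4.1), $\|x^k\|^2\le k\sum_{j\le k}\|d^j\|^2\le\tau k\|f\|^2/2$. So $\|W_kBv\|\le\frac12$ for each unit eigenvector $v$ counted on the right. The left-hand side equals $\|\mathrm{Id}-W_kB\|_F^2/n$, and the claim follows. ∎

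This applies to vectors with a uniformly random support of size $s$ and independent random signs. For $m<n$, the ratio is always at least $(n-m)/(4n)$. For square Gaussian matrices, as used in [5], the Marchenko–Pastur law shows that the bound has a limit of order $(\tau k)^{-1/2}$ as $n\to\infty$, for $\tau k\ge1$. In contrast, sparse SOR converges geometrically on such signals under the hypotheses of Theorem 5.6.

We next consider row-action methods [17]. Split the rows into blocks $(B^{(j)},f^{(j)})$, start from $x=p=0$, and update
$$p^+=p-t_jB^{(j)T}\big(B^{(j)}x-f^{(j)}\big),\qquad x^+=S(p^+,\gamma),\qquad0<t_j\le\|B^{(j)}\|^{-2}. \tag{6.1}$$
A sweep uses each block once, in any order. Single rows give the sparse Kaczmarz method, and a single block gives the linearised Bregman method.

**Proposition 6.2 (Lower bound for row-action methods).** *Let $0\ne z\in\{0,\pm1\}^n$. Let $B$ have independent $\mathcal N(0,1/m)$ entries with $m\le n$, and let $f=Bz$. With probability at least $1-Ce^{-m/C}$, where $C$ is absolute, the following holds for all $\gamma\ge0$: the scheme (6.1) needs at least $n/(64m)$ sweeps to reach $\|x-z\|\le\|z\|/2$.*

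*Proof.* Let $s=\|z\|^2$. By chi-squared tail bounds, with the stated probability every row has squared norm at least $n/(2m)$, and $\|f\|^2\le2s$. On this event $t_j\le2m/n$.

Write $\xi=B^{(j)}x-f^{(j)}$ for the residual used in a step. By (4.6) and Young's inequality, the step changes the Bregman distance to $z$ by at most
$$\langle p^+-p,x-z\rangle+\tfrac12\|p^+-p\|^2\le-\tfrac12t_j\|\xi\|^2 .$$
Hence $\sum t_j\|\xi\|^2\le2J(z)$, where the sum runs over all steps. Within the first $k$ sweeps, the Cauchy–Schwarz inequality gives
$$\langle p,z\rangle^2=\Big(\sum t_j\langle\xi,f^{(j)}\rangle\Big)^2\le2J(z)\cdot\frac{4kms}n .$$

If $\|x-z\|\le\|z\|/2$, then $\langle x,z\rangle\ge s/2$, and $\operatorname{sgn}x_i\ne z_i$ for at most $s/4$ indices in the support of $z$. Therefore $\langle p,z\rangle\ge(1+\gamma)s/2\ge J(z)/2$. Combining the two bounds gives $k\ge nJ(z)/(32ms)\ge n/(64m)$. ∎

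Thus, for fixed accuracy, sparse SOR with the parameters of Theorem 5.6 is faster by a factor of order at least $n/m$ on these signals. The lower bound concerns the step sizes in (6.1) and does not cover line searches.

## 7 Conclusion

For least squares problems, the Itoh–Abe discretisation of the ISS flow conserves $p+\tau Kx$ modulo the range of $B^*$. This law determines the limit of the method and makes it a regularisation method for every time step. It also explains the speed of sparse SOR, whose rates are independent of the dimension down to the phase transition of basis pursuit.

The argument needs a quadratic objective, a fixed coordinate order, and time steps that do not change between sweeps. We have not optimised the constants, so Theorem 5.6 does not certify the particular value of $\gamma$ used in [5]. It would be interesting to find the exact recovery threshold for finite $\gamma$, where the skew term in (4.7) contributes at leading order.

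## Appendix A. Gaussian estimates

**Lemma A.1 (Verification of Assumption 5.2).** *Let $B$ have independent $\mathcal N(0,\tau/m)$ entries, with $m\ge(1+\varepsilon)m_*(s,n)$. Then Assumption 5.2 holds with probability at least $1-Ce^{-m/C}$, where $\alpha,\beta,L,C$ depend only on $\varepsilon$ and $\tau$.*

*Proof. Part a).* We adapt the width computation of [8]. Define $\alpha$ and $c$ by
$$\frac{1+\alpha}{1-\alpha}=(1+\varepsilon)^{1/4},\qquad3c=1-(1+\varepsilon)^{-1/4}.$$
By enlarging $C$, we may assume $c\sqrt m\ge1$. Put
$$H(h)=\langle\operatorname{sgn}z,h\rangle+(1-\alpha)\|h_{\Omega^c}\|_1-\alpha\sqrt s\|h\| .$$
We must show that $H(h)\ge-\beta\sqrt s\|Bh\|$. By homogeneity, it suffices to consider $E=\{h:\|h\|=1,\ H(h)\le0\}$.

Let $t$ attain the minimum in (2.1), and put $t'=t/(1-\alpha)$. For a standard Gaussian vector $g$, define $v_i=t'\operatorname{sgn}z_i$ on $\Omega$ and $v_i=g_i-S(g_i,t)$ elsewhere. For $h\in E$ we have $\langle v,h\rangle\le t'\alpha\sqrt s$. Also
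$$\mathbb E\|g-v\|^2\le\frac{m_*}{(1-\alpha)^2},\qquad t'\sqrt s\le\frac{\sqrt{m_*}}{1-\alpha}.$$
Hence
$$\mathbb E\max_{h\in E}\langle g,h\rangle\le\frac{1+\alpha}{1-\alpha}\sqrt{m_*}\le(1-3c)\sqrt m .$$
By Theorem 2.2, $\|Bh\|\ge c\sqrt\tau$ on $E$ with probability at least $1-e^{-c^2m/2}$. Since $H\ge-2\sqrt s$ on $E$, we can take $\beta=\max\{1,2/(c\sqrt\tau)\}$.

*Part b).* We first check that
$$m_*\ge c_0\,s\log(en/s) \tag{A.1}$$
for an absolute $c_0>0$. If $n\le2s$ or $t^2\ge\frac12\log(n/s)$, this follows from $m_*\ge s(1+t^2)$. Otherwise, for a standard normal variable $g$,
$$\mathbb E(|g|-t)_+^2\ge\mathbb P(t+1\le g\le t+2)\ge(2\pi)^{-1/2}e^{-t^2-4}\ge(2\pi)^{-1/2}e^{-4}\sqrt{s/n}.$$
Then $m_*$ is at least an absolute multiple of $s\sqrt{n/s}$, which gives (A.1).

Now fix unit vectors $g,h$. We have $\langle Mg,h\rangle=\sum_{i,j}Q_{ij}\langle b_i,b_j\rangle$, where $Q_{ij}=h_ig_j$ for $i>j$, $Q_{ii}=\frac12h_ig_i$, and $Q_{ij}=0$ otherwise. The eigenvalues $\lambda_i$ of $(Q+Q^T)/2$ satisfy $\sum\lambda_i^2\le1$ and $\sum\lambda_i\le\frac12$.

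By rotation invariance, $\frac m\tau\langle Mg,h\rangle$ has the law of $\sum_i\lambda_iZ_i$, where the $Z_i$ are independent chi-squared variables with $m$ degrees of freedom. Since $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$,
$$\mathbb E\exp\Big(\frac m{4\tau}\langle Mg,h\rangle\Big)=\prod_i(1-\lambda_i/2)^{-m/2}\le e^{m/4}.$$
Thus $\mathbb P(\langle Mg,h\rangle>\tau a)\le e^{-m(a-1)/4}$.

For each support of size $s$, choose a $\frac14$-net of its unit sphere with at most $9^s$ points. The norm of a bilinear form is at most twice its maximum over such nets [29, Section 4.4]. There are at most $(9en/s)^{2s}$ pairs of net points in total. By (A.1) and a union bound, there is an absolute constant $a$ such that, with probability at least $1-e^{-m}$,
$$|\langle Mg,h\rangle|\le2a\tau\|g\|\|h\|\qquad\text{for all $s$-sparse }g,h .$$

Finally, split an arbitrary $h$ into $h_\Omega$ and consecutive groups of $s$ entries of $h_{\Omega^c}$, ordered by decreasing magnitude. Each group after the first has Euclidean norm at most $s^{-1/2}$ times the $\ell^1$-norm of its predecessor. The norms of all the pieces therefore sum to at most $2\|h\|+\nu(h)\le2\|h\|_\star$. Splitting $g$ in the same way proves b) with $L=\max\{1,8a\tau\}$. ∎
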